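# ORDERS AND SELECTION RULES ADMITTING SYMMETRIC DUALITY IN LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper asks whether the lexicographic order is essential to Eremin's symmetric duality. For a semialgebraic linear order used in both problems, with affine criteria and weights summing to one, it is: duality holds for all data only if the order is lexicographic after a linear change of criteria. For selection rules it is not. Any two continuous rules selecting Pareto optimal vertices can be scalarized simultaneously, and the suitable weights form exactly one product of two open convex polyhedra. For arbitrary continuous Pareto optimal rules, the smallest faces containing the selected solutions can be scalarized simultaneously. An application to improper problems is given.

**Keywords:** Symmetric duality, Lexicographic order, Pareto optimality, Strict complementarity, Improper problems.

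## 1. INTRODUCTION

In Eremin's symmetric duality [1], the weights that scalarize one lexicographic problem determine the right-hand side of the other. Each of the two weight vectors thus depends on the other one. In [1] this circle is broken by a special property of the lexicographic order: its weights can be chosen once for all right-hand sides. We ask what else can take the place of this order. The answer is given for selection rules in Theorems 1 and 2, and for orders in Theorem 3.

Let $A$ be an $m\times n$ matrix, $B=[b_0,\dots,b_l]$ and $C=[c_0,\dots,c_k]$, where $k,l\ge1$. Let $\Delta_l$ be the set of strictly positive vectors of $\mathbb R^{l+1}$ with coordinate sum 1. For $r\in\Delta_l$, $R\in\Delta_k$ consider the dual pair

$$L(r,R):\ \max\{(CR,x)\mid x\in M(r)\},\qquad M(r)=\{x\ge0\mid Ax\le Br\},$$

$$L^*(r,R):\ \min\{(Br,u)\mid u\in M^*(R)\},\qquad M^*(R)=\{u\ge0\mid A^Tu\ge CR\}.$$

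We assume throughout that the convex sets

$$\Omega=\{r\in\Delta_l\mid M(r)\ne\emptyset\},\qquad \Omega^*=\{R\in\Delta_k\mid M^*(R)\ne\emptyset\}$$

are nonempty.

A *primal rule* assigns to each $r\in\Omega$ a Pareto maximal point $y(r)$ of $Y(r)=C^TM(r)$. A *dual rule* assigns to each $R\in\Omega^*$ a Pareto minimal point $z(R)$ of $Z(R)=B^TM^*(R)$. A *vertex rule* is one that always selects a vertex.

The *selected solutions* are the $x\in M(r)$ with $C^Tx=y(r)$ and the $u\in M^*(R)$ with $B^Tu=z(R)$. Let $X(r)$ and $U(R)$ be the smallest faces of $M(r)$ and $M^*(R)$ containing them. For vertex rules these faces consist exactly of the selected solutions. We say that $(r,R)$ *realizes the scheme* if

$$\operatorname{Arg}L(r,R)=X(r),\qquad \operatorname{Arg}L^*(r,R)=U(R).\tag{1}$$

For lexicographic rules this is Scheme 1 of [1]. The normalization $r_0=R_0=1$ used there only rescales the feasible sets, so the results of Section 2 hold for it as well.

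Pairs of this form go back to Gale, Kuhn and Tucker [2]. The closest precedent of Theorem 1 known to us is Norde's theorem that bimatrix games have quasi-strict equilibria [3] (see also [4, 5]). There the polytopes are fixed and the payoffs are bilinear. Here the rules are merely continuous, and the faces of each side change with the weights of the other. The precedent of Theorem 2 is the result of De Loera, Hoşten, Santos and Sturmfels [6] that triangulations of a configuration and of its Gale transform have exactly one pair of complementary simplices.

## 2. CONDITIONS FOR DUALITY OF SELECTION RULES

Put $E=\{1,\dots,n+m\}$ and introduce the slack vectors

$$\xi(r,x)=(x,\,Br-Ax),\qquad \zeta(R,u)=(A^Tu-CR,\,u).$$

Their scalar product is $(Br,u)-(CR,x)$. Three classical facts will be used.

* A consistent dual pair has feasible solutions for which the supports of $\xi$ and $\zeta$ partition $E$ (Goldman and Tucker [7]).
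* A Pareto maximal point of a polyhedron maximizes some linear function with strictly positive coefficients [8].
* For each matrix $G$ there is a constant $H$ such that the distance from any point $w$ to any nonempty set $\{w'\mid Gw'\le g\}$ is at most $H\|(Gw-g)^+\|$ (Hoffman [9]).

By Hoffman's bound, the set of selected solutions of a continuous rule varies continuously in the Hausdorff metric. Applied level by level, the bound also shows that an everywhere solvable lexicographic problem defines a continuous vertex rule.

For $S\subset E$ put

$$P_S=\{r\in\Delta_l\mid \operatorname{supp}\xi(r,x)=S\text{ for some }x\in M(r)\},$$

$$Q_S=\{R\in\Delta_k\mid \operatorname{supp}\zeta(R,u)=E\setminus S\text{ for some }u\in M^*(R)\}.$$

These are relatively open convex polyhedra. We call $S$ a *pattern* if both are nonempty. For $(r,R)\in P_S\times Q_S$, complementary slackness gives

$$\begin{aligned}\operatorname{Arg}L&=\{x\in M(r)\mid\operatorname{supp}\xi\subset S\},\\ \operatorname{Arg}L^*&=\{u\in M^*(R)\mid\operatorname{supp}\zeta\subset E\setminus S\}.\end{aligned}\tag{2}$$

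Thus $S$ is the largest support occurring in $\operatorname{Arg}L$. Together with [7], this shows that the *cells* $P_S\times Q_S$ partition $\Omega\times\Omega^*$. They are the invariancy regions of parametric programming (cf. [10]).

Let $S(r)$ be the union of the supports of $\xi$ over the selected primal solutions. Let $T(R)$ be the set of indices at which $\zeta$ vanishes for all selected dual solutions.

**Lemma 1.** *The sets $S(r)$ and $T(R)$ are patterns, $r\in P_{S(r)}$ and $R\in Q_{T(R)}$. The pair $(r,R)$ realizes the scheme if and only if $S(r)=T(R)$.*

P r o o f. The normal cone $N$ of $Y(r)$ at $y(r)$ contains a strictly positive vector, hence so does its relative interior. Take any $\hat R\in\Delta_k\cap\operatorname{ri}N$. It exposes the face of $Y(r)$ that has $y(r)$ in its relative interior. So all selected solutions lie in $\operatorname{Arg}L(r,\hat R)$. One of them lies in its relative interior, since linear maps commute with taking relative interiors. Therefore $(r,\hat R)\in P_{S(r)}\times Q_{S(r)}$. The dual side is symmetric.

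If $S(r)=T(R)$, then (2) gives (1). Conversely, (1) implies that the pattern of the cell containing $(r,R)$ equals both $S(r)$ and $T(R)$. ∎

Call a pattern *common* if it is a value of both $S(\cdot)$ and $T(\cdot)$. Assuming both rules continuous, we now construct a map whose fixed points yield common patterns.

For each pattern $S$ fix $R_S\in Q_S$, $r_S\in P_S$ and $x_S\in M(r_S)$ with $\operatorname{supp}\xi(r_S,x_S)=S$. Choose $\varepsilon>0$ so that all coordinates of all $R_S$ exceed $2\varepsilon$. We also require that every $Q_S$ which is open in $\Delta_k$ contain the $\varepsilon$-neighbourhood of $R_S$ in $\Delta_k$. The set

$$K=\{R\in\Omega^*\mid R_i\ge\varepsilon,\ i=0,\dots,k\}$$

is a polytope containing all $R_S$. Let $\Pi$ be the Euclidean projection onto $K$.

For $e\in E$ let $h_e(R)$ be the supremum of $\min\{1,\zeta_e(R,u)\}$ over the selected dual solutions. These functions are continuous, and $T(R)=\{e\mid h_e(R)=0\}$. Fix $\delta\in(0,1)$. For each $S$ that is a value of $T(\cdot)$, put

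$$\tilde w_S(R)=\Big(\min\{\delta,\ \min_{e\notin S}h_e(R)\}-\max\{0,\ \max_{e\in S}h_e(R)\}\Big)^+ .$$

This is the length of the set of $t\in(0,\delta)$ for which $\{e\mid h_e(R)\le t\}=S$. Hence the patterns of positive weight form a chain whose least member is $T(R)$. Denote its greatest member by $\bar S(R)$. Dividing the $\tilde w_S$ by their sum, we get continuous weights $w_S(R)$ with sum 1.

If $\delta$ is small enough, then for every $R\in K$ there is $R'$ such that

$$R'\in Q_{\bar S(R)},\qquad\|R-R'\|<\varepsilon,\qquad R\pm t(R-R')\in\Omega^*\ \text{ for small }t>0.\tag{3}$$

Indeed, take a selected $u$ for which $\zeta(R,u)$ vanishes exactly on $T(R)$. Then $\zeta_e<\delta$ for $e\in\bar S=\bar S(R)$. Apply Hoffman's bound to the consistent system

$$R'\ge0,\quad \textstyle\sum_i R'_i=1,\quad\zeta(R',u')\ge0,\quad\zeta_e(R',u')\le0\ \ (e\in\bar S).$$

There are finitely many such systems, so one choice of $\delta$ always gives a solution with $\|R-R'\|<\varepsilon$. A small step towards a pair witnessing $R_{\bar S}\in Q_{\bar S}$ puts $R'$ in $Q_{\bar S}$. The last part of (3) holds because $R>0$ and $\zeta(R',u')$ vanishes wherever $\zeta(R,u)$ does. We fix such a $\delta$.

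Define continuous functions of $R\in K$ by

$$\rho=\sum_S w_Sr_S,\qquad \bar x=\sum_S w_Sx_S,\qquad \Psi=C^T\bar x-y(\rho).\tag{4}$$

The support of $\xi(\rho,\bar x)$ is $\bar S(R)$, so $\rho\in P_{\bar S(R)}$. By (2), $\bar x$ is optimal in $L(\rho,R')$, and the solutions selected at $\rho$ are optimal for every $R''\in Q_{S(\rho)}$. Therefore

$$(\Psi,R')\ge0\ge(\Psi,R'')\qquad\text{for all }R''\in Q_{S(\rho)}.\tag{5}$$

**Lemma 2.** *If $R=\Pi(R-\Psi)$, then $S(\rho)=\bar S(R)$. This statement and (5) remain true if the weights in (4) are replaced by other nonnegative weights with sum 1 and the same positive entries.*

P r o o f. The derivation of (5) used only which weights are positive, and the same is true of what follows.

The hypothesis means that $R$ minimizes $(\Psi,\cdot)$ on $K$. Put $R''=R_{S(\rho)}$ and $\tilde R=R+t(R''-R')$ with a small $t>0$. This point is the midpoint of $R+2t(R''-R)$ and $R+2t(R-R')$, so it lies in $\Omega^*$. Since

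$$\tilde R=(1-t)R+t(R''+R-R'),$$

all its coordinates exceed $\varepsilon$. Hence $\tilde R\in K$ and $(\Psi,R''-R')\ge0$. Now (5) gives $(\Psi,R')=(\Psi,R'')=0$.

Thus $\tilde R$ is also a minimizer on $K$. The constraints $R_i\ge\varepsilon$ are inactive there, so $\tilde R$, and with it $R$, minimizes $(\Psi,\cdot)$ on all of $\Omega^*$. By (3), $(\Psi,R)=(\Psi,R')=0$.

Let $\hat R\in\mathbb R^{k+1}$ be any vector with $M^*(\hat R)\ne\emptyset$. For small $t>0$, the vector $R+t\hat R$ is a positive multiple of a point of $\Omega^*$, so $(\Psi,\hat R)\ge0$. By Farkas' lemma there is $d\ge0$ with $Ad\le0$ and $C^Td=-\Psi$. Then $\bar x+d$ is a selected solution at $\rho$, and $\xi(\rho,\bar x+d)\ge\xi(\rho,\bar x)$. Hence $S(\rho)\supset\bar S(R)$.

On the other hand, $(\Psi,R')=0$ shows that all solutions selected at $\rho$ are optimal in $L(\rho,R')$. By (2), $S(\rho)\subset\bar S(R)$. ∎

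**Theorem 1.** *Let $\Omega$ and $\Omega^*$ be nonempty. For any continuous primal and dual rules, some $(r,R)\in\Omega\times\Omega^*$ realizes the scheme.*

P r o o f. By Brouwer's theorem, the map $\Phi(R)=\Pi(R-\Psi(R))$ has a fixed point $R\in K$. By construction, $\bar S(R)=T(R^*)$ for some $R^*\in\Omega^*$. By Lemmas 2 and 1, the pair $(\rho(R),R^*)$ realizes the scheme. ∎

For vertex rules the whole range of weights can be described.

**Lemma 3.** *For a continuous primal vertex rule and any value $S$ of $S(\cdot)$, the set $Q_S$ is open in $\Delta_k$, and $S(\cdot)\equiv S$ on $P_S$. For a continuous dual vertex rule and any value $S$ of $T(\cdot)$, the set $P_S$ is open in $\Delta_l$, and $T(\cdot)\equiv S$ on $Q_S$.*

P r o o f. The normal cone at a vertex has full dimension. So, by the proof of Lemma 1, $Q_S$ is open.

For $r\in P_S$, the set $\operatorname{Arg}L(r,R)$ is the same for all $R\in Q_S$, and these $R$ span $\mathbb R^{k+1}$. Hence $C^Tx$ takes a single value $y_S(r)$ on this set. By Hoffman's bound, $y_S$ is continuous. On $P_S$ the equality $S(r)=S$ is equivalent to $y(r)=y_S(r)$, so it defines a nonempty closed subset of $P_S$.

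This subset is also open in $P_S$. If $S(r)=S$ and $r'\in P_S$ is near $r$, then $S(r')\supset S$ by continuity of the selected sets. So $X(r')$ contains the points whose slacks have support $S$. All points of $X(r')$ are selected, hence $y(r')=y_S(r')$. As $P_S$ is connected, the first statement follows. The second is symmetric. ∎

**Theorem 2.** *Let $\Omega$ and $\Omega^*$ be nonempty, and let both rules be continuous vertex rules. Then the pairs $(r,R)$ realizing the scheme form exactly one cell $P_S\times Q_S$. Its factors are open in $\Delta_l$ and $\Delta_k$.*

P r o o f. By Lemmas 1 and 3, these pairs form the union of the cells of the common patterns, and each such cell is open. It remains to count the common patterns.

We use the fixed point index for maps from open subsets of $K$ into $K$ [11]. It is additive over disjoint open sets containing all fixed points. It is invariant under homotopies whose fixed points stay in a compact subset of the domain. It equals 1 for a constant map with value in the domain. In particular, $\Phi$ has index 1 on the convex set $K$.

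First we show that

$$\bar S(R)\text{ is common}\ \Longrightarrow\ \bar S(R)=T(R).\tag{6}$$

Write $T=T(R)\subset S=\bar S(R)$. By Lemma 3, $P_T$ and $Q_S$ are open. Considering supports, we get for small $t>0$

$$(1-t)r_T+tr_S\in P_T\cap P_S,\qquad(1-t)R_S+tR_T\in Q_T\cap Q_S.$$

The two cells meet, so $S=T$.

By Lemma 2 and (6), every fixed point of $\Phi$ lies in one of the sets $O_S=K\cap Q_S$ with $S$ common. By Lemma 3 these sets are open in $K$ and disjoint. It suffices to prove that $\Phi$ has index 1 on each of them.

On $O_S$ replace the vector of weights $w$ by $(1-\lambda)w+\lambda e_S$, where $e_S$ gives weight 1 to $S$ and $0\le\lambda\le\lambda_0<1$. Since $T(R)=S$ on $O_S$, the positive entries do not change. By Lemma 2 and (6), the fixed points of this homotopy lie in the compact set

$$F=\{R\in K\mid w_S(R)=1\}\subset O_S.$$

Take $\lambda_0$ so close to 1 that the new $\rho$ always lies in the open set $P_S$, and let $\Psi_0$ be the resulting map (4). Then $S(\rho)=S$ by Lemma 3. The choice of $\varepsilon$ allows us to put $R''=R_S+R'-R$ in (5), which gives

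$$(\Psi_0(R),R-R_S)\ge0\qquad(R\in O_S).$$

Now put $\Psi_t=(1-t)\Psi_0+t(R-R_S)$ for $0\le t\le1$. A fixed point of $\Pi(R-\Psi_t)$ satisfies $(\Psi_t,R-R_S)\le0$. For $t>0$ this forces $R=R_S$. So the fixed points stay in $F\cup\{R_S\}$. At $t=1$ the map is the constant $R_S\in O_S$, and the index is 1. ∎

R e m a r k 1. For solvable lexicographic problems, Theorem 2 gives the conclusion of [1, Theorem 1] and determines the entire range of weights. It also covers rules that have no weights independent of $r$. Let $k=l=1$ and

$$x_1+x_2-x_3-x_4=r_1-r_0,\qquad C^Tx=-(x_1+x_3)(1,2)-(x_2+x_4)(2,1).$$

Select $-|r_1-r_0|(1,2)$ if $r_1\ge r_0$, and $-|r_1-r_0|(2,1)$ otherwise. This is a continuous vertex rule. It requires $R_1<R_0$ when $r_1>r_0$, and $R_1>R_0$ when $r_1<r_0$. Such rules correspond to the tight incoherent subdivisions of Billera and Sturmfels [12].

R e m a r k 2. Averaging along a chain, as in (4), is the familiar passage from a finite ordered set to its order complex (cf. McCord [13]).

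## 3. ORDERS ADMITTING SYMMETRIC DUALITY

Let $l=k$, and let $\succ$ be a strict linear order on $\mathbb R^{k+1}$. For data $(A,B,C)$ with $\Omega=\Omega^*=\Delta_k$ and vectors $\gamma,\beta\in\mathbb R^{k+1}$, consider

$$L_\succ(r):\ \max\nolimits_\succ\{\gamma+C^Tx\mid x\in M(r)\},$$

$$L^\otimes_\succ(R):\ \max\nolimits_\succ\{\beta-B^Tu\mid u\in M^*(R)\}.$$

The second problem is the first one for the data $(-A^T,-C,-B,\beta,\gamma)$, so $\otimes$ is an involution. We say that $\succ$ *admits symmetric duality* if for all such data there are $r,R\in\Delta_k$ with

$$\operatorname{Arg}L_\succ(r)=\operatorname{Arg}L(r,R),\qquad\operatorname{Arg}L^\otimes_\succ(R)=\operatorname{Arg}L^*(r,R).\tag{7}$$

Below, equations and free variables are brought to the form of Section 1 by the usual splitting, which does not change $Y(r)$ or $Z(R)$. We write $\mathbf 1=(1,\dots,1)$. For $d\ne0$ we put $\sigma(y,d)=1$ if $y+d\succ y-d$, and $\sigma(y,d)=-1$ otherwise.

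**Lemma 4.** *Let $\succ$ admit symmetric duality, and let $y\ne y'$. Then one end of the segment $[y,y']$ is its greatest point. If $y'\ge y$, this end is $y'$.*

P r o o f. Take $x_1+x_2=\sum_j r_j$, $C^Tx=x_1y+x_2y'$ and $\gamma=0$. By (7), the segment has a greatest point, and this point is the only maximizer of some $(R,\cdot)$ with $R>0$. ∎

**Lemma 5.** *Let $\succ$ admit symmetric duality, and let $y,f,d,a\in\mathbb R^{k+1}$ with $d\neq0$, $a>0$. Suppose that either*

*(i) $a=\mathbf 1$ and $f$ is a linear combination of $\mathbf 1$ and $d$, or*

*(ii) $\succ$ is monotone along every line.*

*Then the function $\chi(\tau)=\sigma(y+\tau f-|\tau|a,\,d)$ cannot take one value throughout $(0,\|d\|_\infty]$ and the opposite value throughout $[-\|d\|_\infty,0)$.*

P r o o f. Let $V=gd^T+dg^T$, with $g$ to be chosen. Take free variables $p\in\mathbb R^{k+1}$ and $s,t\in\mathbb R$, the vector of criteria $Vp-sa+td$, and the constraints

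$$p=r,\qquad\pm t\le(a,r),\qquad-s\le\pm(d,r).$$

The dual variables $\pi$ and $u_1,\dots,u_4\ge0$ satisfy

$$\pi=VR,\qquad u_1-u_2=(d,R),\qquad u_3+u_4=(a,R).$$

The dual criteria are $\pi+(u_1+u_2)a+(u_3-u_4)d$. With $\tau=(d,r)$ and $\theta=(d,R)$ we obtain the nonempty sets

$$Y(r)=\{Vr-sa+td\mid s\ge|\tau|,\ |t|\le(a,r)\},$$

$$-Z(R)=\{-VR-sa+td\mid s\ge|\theta|,\ |t|\le(a,R)\}.$$

Let $(r,R)$ satisfy (7). Each scalarized problem then has a single optimal vector of criteria. So $\tau\ne0$, $\theta\ne0$, and

$$\begin{aligned}\sigma(\gamma+Vr-|\tau|a,\ (a,r)d)&=\operatorname{sign}\theta,\\ \sigma(\beta-VR-|\theta|a,\ (a,R)d)&=\operatorname{sign}\tau.\end{aligned}\tag{8}$$

In case (i) write $f=\lambda\mathbf 1+2\mu d$ and take $g=\lambda\mathbf 1+\mu d$. Then $Vr=\tau f+\lambda d$ and $VR=\theta f+\lambda d$. Put $\gamma=y-\lambda d$ and $\beta=y+\lambda d$.

In case (ii) take $g=f$ and $\gamma=\beta=y$. Here $\sigma(y',td)$, for $t>0$, depends only on the line $y'+\mathbb Rd$.

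In both cases (8) becomes

$$\chi(\tau)=\operatorname{sign}\theta,\qquad\chi(-\theta)=\operatorname{sign}\tau,\qquad 0<|\tau|,|\theta|\le\|d\|_\infty.$$

If $\chi=\pm\operatorname{sign}$ on this range, we get $\operatorname{sign}\tau=-\operatorname{sign}\tau$, which is impossible. ∎

The order is called *semialgebraic* if $\{(y,y')\mid y\succ y'\}$ is a finite Boolean combination of sets given by polynomial inequalities. We use the following standard facts [14]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic function of one variable has one-sided limits in $[-\infty,+\infty]$ and is differentiable outside a finite set.

**Theorem 3.** *A semialgebraic strict linear order on $\mathbb R^{k+1}$ admits symmetric duality, in the sense of (7), if and only if it has the form*

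$$y\succ y'\iff W(y-y')\text{ is lexicographically positive},\tag{9}$$

*where $W$ is a nonsingular matrix with lexicographically positive columns.*

P r o o f. *Sufficiency.* The cone $\{R\mid M^*(R)\ne\emptyset\}$ is closed and contains $\Delta_k$, so it contains the unit vectors. Hence every coordinate is bounded above on $Y(r)$. Thus $Y(r)$ is the convex hull of its vertices plus a cone of nonpositive vectors. Its greatest vertex in the order (9) is its greatest point, and is Pareto maximal. The same holds for $-Z(R)$. These two vertex rules are continuous by Hoffman's bound and do not depend on $\gamma,\beta$. Theorem 2 gives (7).

*Necessity, step 1: the order is monotone along every line.* Fix $y$ and $d\ne0$, and put $\ell_s(t)=y+s\mathbf 1+td$. If $t_1<t_2$ and $\ell_s(t_2)\succ\ell_s(t_1)$, then by Lemma 4 the order increases along $\ell_s$ on $[t_2,\infty)$. Let $t^*(s)\in[-\infty,+\infty]$ be the infimum of all such $t_2$. The order decreases for $t<t^*(s)$ and increases for $t>t^*(s)$. We must show that $t^*(0)$ is infinite. Suppose it is finite.

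The function $t^*$ is semialgebraic, so the limit $t^*(0-)$ exists. Suppose first that it differs from $t^*(0)$, and choose $t_0$ strictly between them. There is $\eta>0$ such that, for all small $h>0$,

$$\sigma(\ell_s(t_0),hd)=-\sigma(\ell_0(t_0),hd)\qquad(-\eta\le s<0).$$

When $2h\|d\|_\infty\le\eta$, this contradicts Lemma 5(i) for the point $\ell_0(t_0)$, the direction $hd$ and $f=\mathbf 1$.

Hence $t^*(0-)=t^*(0)$, and $t^*$ is bounded on some interval $J=(-2\eta,0)$. Fix $h>0$ with $h\|d\|_\infty<\eta$.

For $s\in J$, the function $t\mapsto\sigma(\ell_s(t),hd)$ is nondecreasing. Indeed, if it equals 1 at $t$ and $t'>t$, then $\ell_s(t'+h)$ is the greatest point of $\ell_s([t-h,t'+h])$. This function changes sign at a point $\varphi(s)$ with $|\varphi(s)-t^*(s)|\le h$.

The function $\varphi$ is bounded and semialgebraic, and it is differentiable at some $s_0\in(-\eta,0)$. So for a large $\mu$,

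$$|\varphi(s)-\varphi(s_0)|<\mu|s-s_0|\qquad(s\in J,\ s\ne s_0).$$

It follows that

$$\sigma\big(\ell_{s_0-|\tau|}(\varphi(s_0)+\mu\tau),\,hd\big)=\operatorname{sign}\tau\qquad(0<|\tau|\le h\|d\|_\infty).$$

This contradicts Lemma 5(i) for the point $\ell_{s_0}(\varphi(s_0))$, the direction $hd$ and $f=\mu d$.

*Step 2: the order is translation invariant.* By step 1, $\sigma(y,d)$ does not change when $d$ is multiplied by a positive number. Fix $a>0$ and consider $\psi(s)=\sigma(y+sa,d)$. If this semialgebraic function is not constant, then at some $s_0$

$$\psi(s_0-)\ne\psi(s_0)\qquad\text{or}\qquad\psi(s_0-)\ne\psi(s_0+).$$

Take $f=a$ in the first case and $f=2a$ in the second. For a sufficiently short $d$, this contradicts Lemma 5(ii) at the point $y+s_0a$. So $\psi$ is constant. Every vector is a difference of two positive vectors, hence $\sigma(y,d)$ does not depend on $y$.

*Step 3.* We finish with the classical argument for ordered vector spaces [15]. By steps 1 and 2, $y\succ y'$ is equivalent to $y-y'\in D$, where $D=\{d\mid d\succ0\}$ is a cone. It is convex by transitivity, omits 0, and contains exactly one of $\pm d$ for each $d\ne0$. Separation gives $v\ne0$ with $(v,d)\ge0$ on $D$. Consequently $(v,d)>0$ implies $d\in D$. Take $v$ as the first row of $W$, and repeat the argument in the hyperplane $(v,d)=0$. This gives (9). The columns of $W$ are lexicographically positive by Lemma 4. ∎

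R e m a r k 3. Scalarizing each problem separately is not enough. Compare vectors by their largest coordinates, and break ties lexicographically. For the data of this section, this order selects Pareto optimal vertices, so by Lemma 1 each problem can be scalarized at every right-hand side. Yet Theorem 3 shows that (7) fails for some data. In particular, continuity cannot be omitted from Theorems 1 and 2.

R e m a r k 4. Some regularity is needed in Theorem 3. Let $k=1$ and compare vectors by $y_0+y_1$. Break ties by $y_0$ if this sum is rational, and by $y_1$ otherwise. This order is not of the form (9), but it admits symmetric duality.

Indeed, on each side the optimal sum is a continuous concave function of the parameter. It can be constant on an interval only at its maximal value. On each side fix the tie-break belonging to that value, or either one if there is no such interval. Theorem 2 gives an open cell for the two resulting lexicographic rules. On each factor of the cell, the optimal sum is constant or takes both rational and irrational values. So each factor contains a point where the fixed tie-break is the true one, and these two points satisfy (7).

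## 4. APPLICATION TO IMPROPER PROBLEMS WITH EUCLIDEAN RESIDUALS

Let $\max\{(c,x)\mid Ax\le b,\ x\ge0\}$ be an arbitrary linear program, possibly unsolvable. We use the pair from [1, Section 3] with one parameter for each constraint and each variable:

$$P:\ \max\{(c,x)-(R,(Ax-b)^+)\mid0\le x\le r\},$$

$$P^\#:\ \min\{(b,u)+(r,(c-A^Tu)^+)\mid0\le u\le R\}.$$

Divide each of the systems $Ax\le b$ and $A^Tu\ge c$ into blocks ordered by importance. Problem $P_{lex}$ successively minimizes the Euclidean norms of the blocks of $(Ax-b)^+$ over $0\le x\le r$, and then maximizes $(c,x)$. Problem $P^\#_{lex}$ does the same with $(c-A^Tu)^+$ over $0\le u\le R$, and then minimizes $(b,u)$. Theorem 2 of [1] requires piecewise linear norms and does not cover these problems.

**Theorem 4.** *For any $r^0\ge0$ and $R^0\ge0$ there exist $r>r^0$ and $R>R^0$ such that*

$$\operatorname{Arg}P_{lex}\subset\operatorname{Arg}P,\qquad\operatorname{Arg}P^\#_{lex}\subset\operatorname{Arg}P^\#,\qquad\operatorname{opt}P=\operatorname{opt}P^\#,$$

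*and in each inclusion the smaller set meets the relative interior of the larger one.*

P r o o f. Introduce nonnegative variables $s\ge Ax-b$ and $t\ge c-A^Tu$. Then $P$ and $P^\#$ become a pair $L,L^*$ with weights $(1,r-r^0)$ and $(1,R-R^0)$, consistent for all positive weights. The vectors of criteria are

$$\big((c,x)-(R^0,s),\ -s\big),\qquad\big((b,u)+(r^0,t),\ t\big).$$

At each level of $P_{lex}$, the optimal block of $s$ is the point of least norm in a polyhedron, so it is unique. By Hoffman's bound, this polyhedron depends continuously on $r$ and on the preceding blocks. By induction, the optimal $s$ is continuous in $r$, and then so is the optimal value of $(c,x)$.

The resulting vector of criteria is Pareto maximal. Indeed, a feasible $s'\le s$ coincides with $s$ block by block, and $(c,x)$ is maximal for this $s$.

So $P_{lex}$ defines a continuous rule, and likewise $P^\#_{lex}$. Apply Theorem 1. A convex set meets the relative interior of the smallest face containing it, and this property survives the projections onto $x$ and $u$. ∎

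## 5. CONCLUSIONS

Symmetric duality does not require weights that are independent of the right-hand side. Continuity of the two selections suffices, and for vertex rules it makes the range of weights a single cell. The lexicographic orders are nevertheless distinguished: in the setting of Section 3, no other semialgebraic linear order admits this duality. Theorem 3 does not treat orders with ties, different orders on the two sides, criteria without constant terms, or the normalization $r_0=R_0=1$. The cost of computing the weights in Theorems 1 and 2 is also left open.

## REFERENCES

[1] Eremin I.I., "Symmetric duality in lexicographic problems of linear optimization".

[2] Gale D., Kuhn H.W. and Tucker A.W., "Linear programming and the theory of games", *Activity Analysis of Production and Allocation*, Wiley, New York, 1951, 317-329.

[3] Norde H., "Bimatrix games have quasi-strict equilibria", *Math. Programming*, 85(1999) 35-49.

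[4] Fujimoto T., Karunathilake N.G.A. and Ranade R.R., "Bimatrix games have a quasi-strict equilibrium: an alternative proof through a heuristic approach", *The Teaching of Mathematics*, 21(2018) 97-108.

[5] Hansen K.A. and Nie X., "On existence and computational complexity of quasi-strict equilibria", arXiv:2611.06350, 2026.

[6] De Loera J.A., Hoşten S., Santos F. and Sturmfels B., "The polytope of all triangulations of a point configuration", *Doc. Math.*, 1(1996) 103-119.

[7] Goldman A.J. and Tucker A.W., "Theory of linear programming", *Linear Inequalities and Related Systems*, Princeton Univ. Press, 1956, 53-97.

[8] Evans J.P. and Steuer R.E., "A revised simplex method for linear multiple objective programs", *Math. Programming*, 5(1973) 54-72.

[9] Hoffman A.J., "On approximate solutions of systems of linear inequalities", *J. Res. Nat. Bur. Standards*, 49(1952) 263-265.

[10] Ghaffari-Hadigheh A., Ghaffari-Hadigheh H. and Terlaky T., "Bi-parametric optimal partition invariancy sensitivity analysis in linear optimization", *Cent. Eur. J. Oper. Res.*, 16(2008) 215-238.

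[11] Dold A., "Fixed point index and fixed point theorem for Euclidean neighborhood retracts", *Topology*, 4(1965) 1-8.

[12] Billera L.J. and Sturmfels B., "Fiber polytopes", *Ann. of Math.*, 135(1992) 527-549.

[13] McCord M.C., "Singular homology groups and homotopy groups of finite topological spaces", *Duke Math. J.*, 33(1966) 465-474.

[14] van den Dries L., *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, 1998.

[15] Hausner M. and Wendel J.G., "Ordered vector spaces", *Proc. Amer. Math. Soc.*, 3(1952) 977-982.
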